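\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[square,numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\norm}[2]{\left\lVert#2\right\rVert_{#1}}
\DeclareMathOperator{\Quant}{Quantile}
\DeclareMathOperator{\sign}{sign}

\title{Short proofs for distribution-free uncertainty quantification\\ under label shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier's statements about its own uncertainty can become wrong when class proportions change after training. Podkopaev and Ramdas showed how to correct prediction sets and binned probabilities by importance weighting. Their main theorem, finite-sample coverage of the corrected prediction sets, was obtained from the theory of weighted exchangeability. We prove it in full generality from one definition, one comparison and one average. The proof uses no conditional law given the unordered sample, no sum over permutations and no rank inequality, and it covers ties and zero weights as it stands. The idea is to center an indicator instead of normalizing the weights. The same idea reduces the proof of their calibration bound to a paragraph, halves its first constant, and repairs its statement when a class is absent from the target.
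\end{abstract}

\tableofcontents

\section{Introduction}
Consider a classification problem with features in $\calX$ and labels in $\calY=\{1,\dots,K\}$. A predictor has been fitted on a training set, and a further sample $\{(X_i,Y_i)\}_{i=1}^n$, drawn i.i.d.\ from a \emph{source} distribution $P$, is available for judging how far its output can be trusted. This \emph{calibration} sample can be used to build a set of plausible labels (Section~\ref{sec:conformal}), or to replace the predicted probabilities by observed frequencies (Section~\ref{sec:calibration}). Neither use requires a model for $P$.

Test points, however, may come from a different \emph{target} distribution $Q$. Under \emph{label shift}~\citep{saerens}, the law of $X$ given $Y$ is common to $P$ and $Q$, while the class probabilities move from $p(y)>0$ to $q(y)\geq 0$. Write $w(y)=q(y)/p(y)$ for the \emph{importance weights}. We use the assumption only through the identity
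\begin{equation}\label{eq:shift}
    \E_Q[\varphi(X,Y)]=\sum_{y\in\calY} q(y)\,\E_P[\varphi(X,y)\mid Y=y]=\E_P[w(Y)\varphi(X,Y)],
\end{equation}
valid for every bounded measurable $\varphi$.

\citet{podkopaev} proved that conformal prediction sets reweighted by $w$ attain their nominal coverage on the target. We know of two routes to this theorem. The original one, which follows \citet{tibshirani}, computes the conditional law of the test point given the unordered data. It is also the basis of the unified treatment of \citet{barbertibshirani}, and recent work on label shift continues to rely on it~\citep{choi,li}. The shorter route goes through an earlier theorem of \citet{harrison} on importance sampling p-values, which rests on a change of measure and an inequality for weighted ranks.

In this work, we give a proof that needs neither the conditional law nor the rank inequality. We attach to each data point a weighted, centered coverage indicator. These $n+1$ variables have a nonnegative sum by construction, they have a common mean under the source, and by~\eqref{eq:shift} that mean is a lower bound on the coverage minus its nominal level. The devices involved are known. Comparison with a threshold that is symmetric in all $n+1$ points is standard, and we use it in the form found in \citet[Theorem~1]{angelopoulos}. Weighted, centered indicators are averaged by \citet[Theorem~2]{gibbs} in their analysis of a different prediction set. Our contribution is to combine the two into a direct proof that needs no lemma. We also treat the other label shift theorem of~\citep{podkopaev}, on calibration, for which centering gives both a shorter proof and a stronger bound.

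\section{Conformal classification}\label{sec:conformal}
Fix $\alpha\in(0,1)$. The aim is a set of labels, computed from the calibration sample and a test feature $X_{n+1}$, that contains $Y_{n+1}$ with probability at least $1-\alpha$.

\subsection{Conformal without shift}
The training set is used to choose a measurable score $r(x,y,u)\in[0,1]$, where $u\in[0,1]$ allows for randomization. The choice in~\citep{podkopaev}, following \citet{romano}, is
\begin{equation*}
    r(x,y,u)=\sum_{y'\in\calY} f_{y'}(x)\ind{f_{y'}(x)>f_y(x)}+u f_y(x),
\end{equation*}
where $f(x)$ is the vector of predicted class probabilities. Any other choice is allowed below. Let $U_1,\dots,U_{n+1}$ be i.i.d.\ uniform on $[0,1]$ and independent of the data, and put $Z_i=(X_i,Y_i,U_i)$ and $r_i=r(Z_i)$. For a distribution $\mu$ on $[0,1]$, let
\begin{equation*}
    \Quant_{1-\alpha}(\mu)=\min\{t\in[0,1]:\mu([0,t])\geq 1-\alpha\}.
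\end{equation*}
Split conformal prediction keeps the labels whose score does not exceed this quantile of the empirical distribution of $r_1,\dots,r_n,1$. Its validity when $Q=P$ is classical~\citep{vovk}, and is the case $w\equiv 1$ of Theorem~\ref{thm:coverage} below.

\subsection{Conformal under label shift}
A toy example shows what a shift can do. Let $p=(0.95,0.05)$, $q=(0.5,0.5)$ and $\alpha=0.1$, and suppose that scores are uniform on $[0,1/2]$ in the first class and on $[1/2,1]$ in the second. As $n$ grows, the unweighted threshold tends to $9/19$. Target scores are uniform on $[0,1]$, so the coverage also tends to $9/19$, far below $0.9$.

The correction of~\citep{podkopaev} gives each candidate label its own threshold:
\begin{align}
    C_w(x,u)&=\{y\in\calY: r(x,y,u)\leq\tau_w(y)\},\nonumber\\
    \tau_w(y)&=\Quant_{1-\alpha}\left(\frac{\sum_{i=1}^n w(Y_i)\delta_{r_i}+w(y)\delta_1}{\sum_{i=1}^n w(Y_i)+w(y)}\right).\label{eq:threshold}
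\end{align}
Here $\delta_a$ is the unit mass at $a$. If the denominator vanishes, $\tau_w(y)$ may be set to any fixed number in $[0,1]$.

\begin{theorem}[{\citep[Theorem~2]{podkopaev}}]\label{thm:coverage}
Let $(X_1,Y_1),\dots,(X_n,Y_n)\sim P$ and $(X_{n+1},Y_{n+1})\sim Q$ be independent of each other and of the training set. Under label shift, for every $\alpha\in(0,1)$,
\begin{equation*}
    \Prob\left(Y_{n+1}\in C_w(X_{n+1},U_{n+1})\mid\text{\rm training set}\right)\geq 1-\alpha.
\end{equation*}
\end{theorem}

Appendix~\ref{app:conformal_proofs} contains the proof, and Appendix~\ref{app:comparison} compares it with earlier ones. In words, we lower the threshold to the first point at which a fraction $1-\alpha$ of the weight of all $n+1$ observations is covered. If the test point were drawn from the source, it would contribute on average as much to the surplus of covered weight as any other point. Its expected contribution is exactly the surplus of coverage on the target at the lowered threshold.

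In practice $w$ is estimated. Only one equality in the proof depends on the weights being correct, so the cost of an error can be read off directly. Let $C_v$ denote the set obtained by using weights $v$ in~\eqref{eq:threshold}.

\begin{corollary}\label{cor:estimated}
In the setting of Theorem~\ref{thm:coverage}, with the training set held fixed, every $v:\calY\to[0,\infty)$ satisfies
\begin{equation*}
    \Prob\left(Y_{n+1}\in C_v(X_{n+1},U_{n+1})\right)\geq 1-\alpha-\sum_{y\in\calY}p(y)\,|v(y)-w(y)|.
\end{equation*}
Hence, if nonnegative estimators $\widehat{w}_k$ are independent of $(Z_1,\dots,Z_{n+1})$ and converge to $w$ in probability, then
\begin{equation*}
    \liminf_{k\to\infty}\Prob\left(Y_{n+1}\in C_{\widehat{w}_k}(X_{n+1},U_{n+1})\right)\geq 1-\alpha.
\end{equation*}
\end{corollary}

This is also proved in Appendix~\ref{app:conformal_proofs}. Bounds of the first kind are due to \citet{lei}, who obtain an extra factor $1/2$ for normalized weights. The second assertion is the asymptotic guarantee of~\citep[Corollary~1]{podkopaev}, without the hypothesis made there about jumps at level $1-\alpha$.

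\section{Calibration}\label{sec:calibration}
We turn from sets to probabilities, where the requirement is that reported values agree with the actual frequencies of the labels.

\subsection{Calibration without shift}
Partition the probability simplex into bins $B_1,\dots,B_M$. Let $\pi^P_m$ be the vector with coordinates
\begin{equation*}
    \pi^P_{y,m}=P(Y=y\mid f(X)\in B_m),\qquad y\in\calY,
\end{equation*}
and let $\widehat{\pi}^P_m$ be the vector of label frequencies among the calibration points with $f(X_i)\in B_m$. Histogram binning reports $\widehat{\pi}^P_m$ whenever $f(x)\in B_m$. Its error on the source is $\lVert\widehat{\pi}^P_m-\pi^P_m\rVert_1$, and our concern is how this error carries over to the target.

\subsection{Calibration under label shift}
Fix a bin that has positive target probability and contains a calibration point. Define $\pi^Q_m$ in the same way as $\pi^P_m$. Applying~\eqref{eq:shift} to the indicator of $\{Y=y,\ f(X)\in B_m\}$ gives the usual adjustment~\citep{saerens}:
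\begin{equation}\label{eq:bayes}
    \pi^Q_{y,m}=\frac{w(y)\pi^P_{y,m}}{b_m},\qquad\text{where}\quad b_m=\sum_{k\in\calY}w(k)\pi^P_{k,m}=\frac{Q(f(X)\in B_m)}{P(f(X)\in B_m)}.
\end{equation}
Given estimated weights $\widehat{w}\geq 0$, the plug-in version is
\begin{equation}\label{eq:plugin}
    \widehat{\pi}^{(\widehat{w})}_{y,m}=\frac{\widehat{w}(y)\widehat{\pi}^P_{y,m}}{\sum_{k\in\calY}\widehat{w}(k)\widehat{\pi}^P_{k,m}},
\end{equation}
provided that the denominator is positive. Let $w_{\min}$ be the smallest nonzero true weight and let $\kappa=\norm{\infty}{w}/w_{\min}$.

\begin{theorem}\label{thm:calibration}
For every such bin,
\begin{equation}\label{eq:general_bound}
    \norm{1}{\widehat{\pi}^{(\widehat{w})}_m-\pi^Q_m}\leq\frac{\norm{\infty}{w}\norm{1}{\widehat{\pi}^P_m-\pi^P_m}+2\norm{\infty}{\widehat{w}-w}}{b_m}.
\end{equation}
In particular, if $w(y)>0$ whenever $\pi^P_{y,m}>0$, then
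\begin{equation}\label{eq:kappa_bound}
    \norm{1}{\widehat{\pi}^{(\widehat{w})}_m-\pi^Q_m}\leq\kappa\norm{1}{\widehat{\pi}^P_m-\pi^P_m}+\frac{2\norm{\infty}{\widehat{w}-w}}{w_{\min}}.
\end{equation}
\end{theorem}

We prove this in Appendix~\ref{app:calibration_proofs}. Theorem~4 of~\citep{podkopaev} is~\eqref{eq:kappa_bound} with $2\kappa$ in place of $\kappa$. It is stated without the positivity condition on $w$ and without requiring $\widehat{w}\geq 0$, but its proof uses both. Appendix~\ref{app:examples} shows that it fails if either is dropped, and that neither constant in~\eqref{eq:kappa_bound} can be reduced.

Theorem~\ref{thm:calibration} is a stability estimate for Bayes' rule, with $\pi^P_m$ as the prior and $w$ as the likelihood; see \citet{sprungk} for general estimates of this type. When $\widehat{w}=w$, both the estimate and the use of a centered test function are familiar from the study of Boltzmann--Gibbs transformations in particle filtering~\citep{delmoral}.

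\section{Discussion}
Both corrections for label shift are defined by ratios with random denominators, and in both proofs centering removes the need to handle those denominators. A normalized weighted average is at least $c$, or equal to $c$, exactly when the weighted sum of the deviations from $c$ is nonnegative, or zero. The latter statements are linear in the weights, which is the form that~\eqref{eq:shift} requires.

For coverage, this removes all of the machinery of the original proof. Relative to Harrison's route the saving is smaller: one lemma is removed, and the underlying principle of symmetry after a change of measure is the same. For calibration, the argument also shows that the error in a bin is amplified through the ratio $b_m$ of its target and source probabilities, which the condition number $\kappa$ no longer controls once a class disappears.

\appendix

\section{Conformal classification}
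The proofs in Section~\ref{app:conformal_proofs} rely on no outside result. Section~\ref{app:comparison} records which steps of the earlier arguments they omit and which they borrow.

\subsection{Proofs}\label{app:conformal_proofs}
Throughout, the training set is held fixed. We write $\Prob$ for the actual law of the data, and $\E_P$ for expectation when the test pair is also drawn from $P$, so that $Z_1,\dots,Z_{n+1}$ are i.i.d.

\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
Define
\begin{equation*}
    D_i(t)=w(Y_i)\bigl(\ind{r_i\leq t}-(1-\alpha)\bigr),\qquad T=\min\Bigl\{t\in[0,1]:\sum_{i=1}^{n+1}D_i(t)\geq 0\Bigr\}.
\end{equation*}
The sum is nondecreasing and right-continuous in $t$, and nonnegative at $t=1$, so $T$ exists and is measurable.

By~\eqref{eq:threshold}, the sum is nonnegative at $t=\tau_w(Y_{n+1})$ if $r_{n+1}$ is replaced by $1$. Restoring $r_{n+1}\leq 1$ cannot decrease it. Hence $T\leq\tau_w(Y_{n+1})$, and $Y_{n+1}$ is covered whenever $r_{n+1}\leq T$. Finally,
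\begin{equation}\label{eq:main}
    \Prob(r_{n+1}\leq T)-(1-\alpha)\overset{(a)}{=}\E_P[D_{n+1}(T)]\overset{(b)}{=}\frac{1}{n+1}\,\E_P\Bigl[\sum_{i=1}^{n+1}D_i(T)\Bigr]\geq 0.
\end{equation}
Here $(a)$ is~\eqref{eq:shift}, applied to the test pair with all other variables held fixed. Step $(b)$ holds because swapping $Z_i$ and $Z_{n+1}$ changes neither $T$ nor the i.i.d.\ law.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:estimated}]
Define $D_i$ and $T$ with $v$ in place of $w$, and put $\varphi=\ind{r_{n+1}\leq T}-(1-\alpha)$. All steps above except $(a)$ are unaffected, so $T\leq\tau_v(Y_{n+1})$ and $\E_P[v(Y_{n+1})\varphi]\geq 0$. By~\eqref{eq:shift} and $|\varphi|\leq 1$,
\begin{equation*}
    \Prob(r_{n+1}\leq T)-(1-\alpha)=\E_P[w(Y_{n+1})\varphi]\geq\E_P[(w-v)(Y_{n+1})\,\varphi]\geq-\sum_{y\in\calY}p(y)\,|v(y)-w(y)|.
\end{equation*}
This proves the first assertion. Applying it conditionally on $\widehat{w}_k$ shows that the coverage of $C_{\widehat{w}_k}$ is at least $1-\alpha-\E[\min\{1,\norm{\infty}{\widehat{w}_k-w}\}]$, which tends to $1-\alpha$.
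\end{proof}

\subsection{Note on earlier proofs}\label{app:comparison}

\paragraph{Conditioning.} The proof in~\citep{podkopaev} verifies that the data are weighted exchangeable, evaluates a ratio of sums over permutations, and invokes Lemma~3 of~\citep{tibshirani}. That lemma carries the work. Its proof, written for distinct scores, finds the law of the test score given the unordered sample, and then uses a separate fact about moving an atom of a discrete distribution. The derivation in~\citep{barbertibshirani} also goes through the conditional law, together with a lemma relating p-values to quantiles. In~\eqref{eq:main} the conditional law is never formed.

\paragraph{Change of measure.} Theorem~2 of~\citep{harrison} says that the weighted fraction of scores at least as large as $r_{n+1}$ is a valid p-value. The argument uses the following inequality, for real $t_i$ and nonnegative $a_i$ and $\alpha$:
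\begin{equation}\label{eq:harrison}
    \sum_k a_k\,\mathbf{1}\Bigl\{\sum_i a_i\ind{t_i\geq t_k}\leq\alpha\Bigr\}\leq\alpha.
\end{equation}
A complete proof of Theorem~\ref{thm:coverage} along these lines, the shortest earlier one that we know, has four parts: passing from the quantile~\eqref{eq:threshold} to the p-value, changing measure, symmetrizing, and proving~\eqref{eq:harrison}. The first three correspond to our comparison $T\leq\tau_w(Y_{n+1})$ and to steps $(a)$ and $(b)$. The fourth has no counterpart. It arises because symmetrizing a p-value produces $n+1$ different tail sums, which must then be compared with one another. In~\eqref{eq:main} all points share one threshold, and the final inequality is its definition.

\paragraph{Borrowed steps.} With $w\equiv 1$, our argument is the usual averaging proof for exchangeable data, as presented in~\citep[Section~2.1]{barbertibshirani}. Bounding the uncovered weight through the definition of a weighted quantile appears in~\citep{barberbeyond}, for weights that do not depend on the data. The threshold $T$ is modeled on~\citep[Theorem~1]{angelopoulos}. That theorem replaces the test loss by a constant upper bound, so applying it to weighted losses yields a threshold involving $\max_k w(k)$ instead of $w(y)$; the weighted procedure is the subject of a separate proposition there. Steps $(a)$ and $(b)$ appear in~\citep[Section~2.2]{gibbs} for sets defined by quantile regression, where the sign of the sum comes from first-order optimality conditions.

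\section{Calibration}
Section~\ref{app:calibration_proofs} proves the calibration bound, and Section~\ref{app:examples} tests its constants and hypotheses on examples.

\subsection{Proofs}\label{app:calibration_proofs}

\begin{proof}[Proof of Theorem~\ref{thm:calibration}]
Abbreviate $\pi=\pi^P_m$, $\widehat{\pi}=\widehat{\pi}^P_m$ and $a=\widehat{\pi}^{(\widehat{w})}_m$. Operations on vectors are coordinatewise, and sums run over $\calY$. Put
\begin{equation*}
    s=\sign(\pi^Q_m-a),\qquad c=\sum as\in[-1,1],\qquad\varphi=s-c.
\end{equation*}
Then $\sum\pi^Q_m\varphi=\lVert\pi^Q_m-a\rVert_1$. Also $\sum a\varphi=0$, which by~\eqref{eq:plugin} means $\sum\widehat{w}\widehat{\pi}\varphi=0$. Using~\eqref{eq:bayes},
\begin{equation*}
    b_m\norm{1}{\pi^Q_m-a}=\sum w\pi\varphi=\sum w\varphi\,(\pi-\widehat{\pi})+\sum(w-\widehat{w})\,\widehat{\pi}\varphi.
\end{equation*}
The last sum is at most $2\norm{\infty}{\widehat{w}-w}$, since $|\varphi|\leq 2$. For the other, $\varphi$ takes values in $[-1-c,1-c]$, an interval of length $2$ containing zero, so $w\varphi$ takes values in an interval of length $2\norm{\infty}{w}$. As $\sum(\pi-\widehat{\pi})=0$, we may subtract the midpoint of that interval from $w\varphi$, which bounds the sum by $\norm{\infty}{w}\norm{1}{\pi-\widehat{\pi}}$. This proves~\eqref{eq:general_bound}. Under the additional hypothesis, $b_m$ is an average of nonzero weights, so $b_m\geq w_{\min}$ and~\eqref{eq:kappa_bound} follows.
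\end{proof}

\subsection{Note on constants and hypotheses}\label{app:examples}
Each example has a single bin, so that $\pi^P_m=p$, $\pi^Q_m=q$ and $b_m=1$. Errors are measured in $\ell_1$.

\paragraph{The constants are optimal.} Given $\kappa\geq 1$, let $p=(1-\delta,\delta)$ and $\widehat{w}=w=(1,\kappa)/(1+(\kappa-1)\delta)$, and suppose that all calibration labels equal $1$. The source error is $2\delta$ and the target error is $2\kappa\delta/(1+(\kappa-1)\delta)$. Their ratio tends to $\kappa$ as $\delta\to 0$. For the second constant, let $p=q=\widehat{\pi}^P_m=(1-1/n,1/n)$ and $\widehat{w}=(0,1)$. The source error is zero, $\norm{\infty}{\widehat{w}-w}=w_{\min}=1$, and the target error is $2-2/n$.

\paragraph{Vanishing weights.} Let $p=(3/4,1/8,1/8)$ and $q=(0,1/2,1/2)$, so that $w=(0,4,4)$ and $\kappa=1$. Take $\widehat{w}=w$ and four calibration points with labels $1,1,1,2$. The source error is $1/4$. The corrected vector is $(0,1,0)$, so the target error is $1$. This exceeds the value $2\kappa\cdot\frac14=\frac12$ given by~\citep[Theorem~4]{podkopaev}, while~\eqref{eq:general_bound} holds with equality.

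\paragraph{Negative estimates.} Let $p=q=\widehat{\pi}^P_m=(1/2,1/2)$ and $\widehat{w}=(1+\delta,-1)$ with $0<\delta<1$. The source error is zero and $\norm{\infty}{\widehat{w}-w}=2$, but~\eqref{eq:plugin} equals $(1+1/\delta,-1/\delta)$, which is unbounded as $\delta\to 0$. Negative estimated weights should therefore be replaced by zero, which never increases $\norm{\infty}{\widehat{w}-w}$.

\end{document}
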